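# Energy mean-payoff games with few alternations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruyère, Hautem, Randour and Raskin showed that energy mean-payoff games are solvable in polynomial time when the protagonist plays alone, and are in co-NP in general. We show that, under the Exponential Time Hypothesis (ETH), the polynomial bound is lost as soon as control can pass to the antagonist and back. For games with $n$ vertices in which control changes hands on only two edges, time $n^{O(\log n)}$ suffices and, under ETH, time $n^{o(\log n)}$ does not. The same holds for two strongly connected one-player games played side by side. Under ETH, both classes are therefore neither in P nor co-NP-hard.

More generally, suppose that control can change hands at most $k$ times before it is handed over at the same vertex again. We solve such games in time $n^{O(k+\log n)}$. Under ETH, this exponent is optimal up to a constant factor for every regularly growing bound $2\le k=O(n^{1-\epsilon})$. Weights are written in binary, the initial credit is unknown, and the running times omit a factor polynomial in the bit length of the weights.

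## 1 Introduction

In reactive synthesis, a controller and its environment are modeled as two players who move a token along a graph, and weights on the edges express quantitative requirements. An *energy* objective asks that a resource never runs out [2, 4]. A *mean-payoff* objective asks for a good long-run average reward [8].

Bruyère, Hautem, Randour and Raskin [1] studied the conjunction of these two objectives. If the protagonist $\mathcal P_1$ plays alone, a win is witnessed by at most two simple cycles and can be decided in polynomial time. If there is an antagonist $\mathcal P_2$, he needs no memory, so the problem is in co-NP. For strict mean-payoff thresholds they also gave a pseudo-polynomial algorithm.

How much of an antagonist can the polynomial bound tolerate? Two classes are natural first candidates. In a *relay game*, each player has his own part of the graph, and the parts are joined by one edge in each direction. In a *product game*, each player moves in his own strongly connected graph, and the players share nothing but the energy level and the reward. On both classes, either objective alone is easy to solve by computing optimal paths and cycles. We show that their conjunction has quasi-polynomial complexity under ETH.

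**Main contributions.** Let $n$ be the number of vertices and $W$ the largest absolute weight. All results hold for the four decision problems of [1], in which the initial credit is unknown.

- Under ETH, neither relay games nor product games can be solved in time $n^{o(\log n)}\cdot W^{o(1)}$ (Theorem 5). So even on these classes, the one-player bound of [1] fails, and the pseudo-polynomial bound cannot be made subpolynomial in $W$. A polynomial algorithm would also imply FPT = W[2].
- Games of *alternation* $k$, defined in Section 2, can be solved in time $n^{O(k+\log n)}\cdot\mathrm{polylog}\,W$. Relay games have $k\le2$, and product games can be solved in time $n^{O(\log n)}\cdot\mathrm{polylog}\,W$ as well. The method also gives a pseudo-polynomial algorithm for non-strict thresholds (Theorem 11).
- Under ETH, the exponent $k+\log n$ is optimal up to a constant factor for every bound $2\le k=O(n^{1-\epsilon})$ that satisfies a mild regularity condition (Theorem 12).

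Thus, under ETH, the complexity is polynomial for $k\le1$ and jumps to $n^{\Theta(\log n)}$ at $k=2$. It stays there until $k$ reaches $\log n$, and then grows as $n^{\Theta(k)}$ in the range just stated.

**Related work.** The closest work is [1], which proves no lower bound on running time. Multi-energy games and multi-mean-payoff-inf games are co-NP-complete when the dimension is part of the input [18]. In fixed dimension they have pseudo-polynomial algorithms [5, 12]. Our reduction to one-dimensional games adapts the hyperplane separation technique of Chatterjee and Velner [5]. Recent preprints solve one-dimensional mean-payoff games in quasi-polynomial and in polynomial time [15, 6]. None of our proofs depends on them.

The quantity $n^{\log n}$ comes from parametric shortest paths. If edge costs are affine in a parameter, the optimal cost has $n^{O(\log n)}$ pieces (Gusfield [10]). This bound is attained, as shown by Carstensen [3], by Mulmuley and Shah [14], and for planar graphs by Gajjar and Radhakrishnan [9]. A large number of pieces does not by itself make a decision problem hard: one-player energy mean-payoff games are polynomial on the very same graphs.

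Our gadget takes from [3, 14] the recursion on three copies and the links that shift an index. We choose its costs so that the relevant paths lie exactly on a parabola. This needs coefficients of $O(\log^2 n)$ bits, against $O(\log^3 n)$ in [14, 9], and that saving gives the factor $W^{o(1)}$ in our lower bound.

Reducing from SAT to instances of size $2^{O(\sqrt N)}$ is a classical way to obtain quasi-polynomial lower bounds [13, 16]. The iterated folding in Section 4.2 is a standard source of many linear pieces; see for instance [17].

**Structure of the paper.** Section 2 contains the definitions and the results that we import. Section 3 proves the lower bound for relay and product games. Section 4 gives the algorithms and treats larger alternation.

## 2 Preliminaries

**Game structures.** A game structure $G=(V,V_1,V_2,E,w)$ is a finite directed graph without sinks, with a partition $V=V_1\cup V_2$ and weights $w=(w_1,w_2):E\to\mathbb Z^2$ written in binary. Player $\mathcal P_i$ owns $V_i$ and chooses the next edge there. We write $n=|V|$, and $W$ for the maximum of $2$ and the absolute values of the weights.

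Paths and cycles need not be simple, and their weight is the sum of their edge weights. A *play* is an infinite path. A strategy is *memoryless* if it depends only on the current vertex. Fixing such a strategy $\sigma$ leaves a subgraph $G(\sigma)$. Logarithms are in base 2.

**Decision problems.** Let $\rho[0,j]$ be the prefix of length $j$ of a play $\rho$, and fix ${\sim}\in\{>,\ge\}$. We say that $\mathcal P_1$ *wins from* $v$ if there are a credit $c_0\in\mathbb N$ and a strategy such that every consistent play $\rho$ from $v$ satisfies
$$c_0+w_1(\rho[0,j])\ge0\ \text{ for all } j,\qquad\text{and}\qquad \liminf_{j\to\infty}\tfrac1j\,w_2(\rho[0,j])\sim0 .$$
Otherwise he *loses*. The two choices of $\sim$, and the option of replacing $\liminf$ by $\limsup$, give the *four problems* of [1]. We write $x\not\sim0$ for the negation of $x\sim0$.

**Alternation.** An edge is *crossing* if its endpoints have different owners. The *alternation* of $G$ is the largest number of crossing edges on a path whose crossing edges have pairwise distinct targets. It does not increase when we pass to a subgraph.

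A *relay game* has exactly two crossing edges, one in each direction. Its alternation is at most 2.

A *product game* is given by two strongly connected weighted graphs $H_1,H_2$. Its vertices are the triples $(x_1,x_2,i)$ with $x_j\in H_j$ and $i\in\{1,2\}$. At such a vertex, $\mathcal P_i$ moves $x_i$ along an edge of $H_i$. The move has the weight of that edge, and the turn passes to the other player.

**Known results.** We use the following two theorems.

**Theorem 1** ([1, Sections 3 and 4.1]). *Consider any of the four problems.*

1. *Suppose that $V=V_1$. Then the problem is in P. Player $\mathcal P_1$ wins from $v$ if and only if one of the following holds:*
   - *some simple cycle $C$ reachable from $v$ has $w_1(C)\ge0$ and $w_2(C)\sim0$;*
   - *some strongly connected component reachable from $v$ contains simple cycles of weights $(-x,y)$ and $(x',-y')$, with $x,x',y>0$, $y'\ge0$ and $x'y-xy'\sim0$.*
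2. *If $\mathcal P_1$ loses from $v$ in a game structure $G$, then $\mathcal P_2$ has a memoryless strategy $\sigma_2$ such that $\mathcal P_1$ loses from $v$ in $G(\sigma_2)$.*

For a real $\lambda\ge0$, which we think of as the price of energy, put $w^\lambda=\lambda w_1+w_2$. Let $\mathrm{val}^\lambda(v)$ be the value at $v$ of the mean-payoff game with weights $w^\lambda$, where $\mathcal P_1$ maximizes.

**Theorem 2** ([8]). *For every $v$ and $\lambda$ there are memoryless strategies $\sigma_1,\sigma_2$ such that the cycles reachable from $v$ have mean $w^\lambda$-weight at least $\mathrm{val}^\lambda(v)$ in $G(\sigma_1)$, and at most $\mathrm{val}^\lambda(v)$ in $G(\sigma_2)$.*

We use ETH in the form given by the sparsification lemma [11]: satisfiability of 3-CNF formulas with at most $N$ variables and at most $N$ clauses cannot be decided in time $2^{o(N)}$.

**Remark 3.** Games of alternation at most 1 are solvable in polynomial time. No path in such a game has two crossing edges, so every strongly connected component has a single owner. We treat the components bottom-up. In a component of his own, $\mathcal P_1$ wins exactly when he can leave to a winning vertex or can win inside it, which Theorem 1 decides. In a component of $\mathcal P_2$, he loses exactly when it has an edge to a losing vertex, or a cycle with $w_1<0$ or $w_2\not\sim0$.

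**Introductory example.** The following game shows the idea of our lower bound.

**Example 4.** The game is played in rounds. First $\mathcal P_2$ chooses $d\in\{0,1,2\}$ and takes a path of weight $(-4d,\,2d^2+1)$. Then $\mathcal P_1$ chooses $e\in\{0,1,2\}$ and takes a path of weight $(4e,-2e^2)$. He wins by answering $e=d$, since every round then has weight $(0,1)$.

Now remove his answer $e=1$. He can still satisfy either objective alone. But if $\mathcal P_2$ always chooses $d=1$, every round has weight $(-4,3)$ or $(4,-5)$. The sum of the two dimensions drops by 1 in each round, so $\mathcal P_1$ loses. His answers lie on a parabola, and no mixture of the others can replace a missing one.

## 3 Relay and product setting

This section proves the following lower bound.

**Theorem 5.** *Consider any of the four problems, restricted either to relay games or to product games.*

1. *Under ETH, it cannot be solved in time $n^{o(\log n)}\cdot W^{o(1)}$.*
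2. *It is not in P unless FPT = W[2]. Its complement is hard, under polynomial-time reductions, for the class LOGSNP of [16].*

We first relate the four problems to the values $\mathrm{val}^\lambda$. We then build a small graph with quasi-polynomially many paths on a parabola, and use it to scale up Example 4.

### 3.1 Characterization by prices

Let $\mathrm{Bad}(G)$ be the set of vertices $v$ such that $\mathrm{val}^\lambda(v)\not\sim0$ for some $\lambda\ge0$.

**Proposition 6.** *Player $\mathcal P_1$ loses from every vertex of $\mathrm{Bad}(G)$. If $\mathrm{Bad}(G)=\emptyset$, he wins from every vertex.*

*Proof.* A play that satisfies the energy objective with credit $c_0$ satisfies
$$w_2(\rho[0,j])\le w^\lambda(\rho[0,j])+\lambda c_0\qquad\text{for all } j \text{ and all }\lambda\ge0.\tag{1}$$
Suppose that $\mathrm{val}^\lambda(v)\not\sim0$, and let $\mathcal P_2$ use the strategy of Theorem 2 from $v$. By (1), both mean payoffs of any such play are at most $\mathrm{val}^\lambda(v)$. This proves the first claim.

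For the second, suppose that $\mathcal P_1$ loses from some $v$. Take $\sigma_2$ from Theorem 1, and a bottom strongly connected component $S$ of $G(\sigma_2)$ reachable from $v$. For each simple cycle $C$ of $S$, consider the interval
$$I_C=\{\lambda\ge0: w^\lambda(C)\not\sim0\}.$$
If $I_C$ were empty, we would have $w_1(C)\ge0$ and $w_2(C)\sim0$, which Theorem 1 excludes. So $I_C$ is unbounded if $w_1(C)<0$, contains $0$ if $w_1(C)>0$, and equals $[0,\infty)$ if $w_1(C)=0$.

Suppose that two of these intervals are disjoint. Then the two cycles have weights $(-x,y)$ and $(x',-y')$ with $x,x'>0$. Since the intervals are nonempty and disjoint, we have $y/x>y'/x'\ge0$ if $\sim$ is $>$, and $y/x\ge y'/x'>0$ if $\sim$ is $\ge$. Theorem 1 excludes both cases.

Finitely many pairwise intersecting intervals have a common point $\lambda$. For this $\lambda$, the strategy $\sigma_2$ shows that $\mathrm{val}^\lambda\not\sim0$ on $S$. Hence $\mathrm{Bad}(G)\ne\emptyset$. ∎

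We apply this to two kinds of games. A *round game* has an initial vertex $s$ and a vertex $t$ whose only outgoing edge is $(t,s)$. This edge has weight $(0,0)$, and removing it leaves an acyclic graph. Define $F_t(\lambda)=0$ and, for $x\neq t$,
$$F_x(\lambda)=\operatorname{opt}_{(x,y)\in E}\big(w^\lambda(x,y)+F_y(\lambda)\big),$$
where opt is $\max$ on $V_1$ and $\min$ on $V_2$. Thus $F_s(\lambda)$ is the value of one round.

For a product game, let $\mu_1(\lambda)$ be the largest mean $w^\lambda$-weight of a cycle of $H_1$, and $\mu_2(\lambda)$ the smallest one in $H_2$.

**Corollary 7.**

1. *In a round game, all four answers are Yes if $F_s(\lambda)>0$ for every $\lambda\ge0$. All four are No if $F_s(\lambda)<0$ for some $\lambda\ge0$.*
2. *In a product game, $\mathcal P_1$ wins if and only if $\mu_1(\lambda)+\mu_2(\lambda)\sim0$ for every $\lambda\ge0$.*

*Proof.* After a finite prefix, every play of a round game consists of rounds of length at most $n$. By choosing optimal edges, $\mathcal P_1$ can ensure that each round has $w^\lambda$-weight at least $F_s(\lambda)$, and $\mathcal P_2$ can ensure at most $F_s(\lambda)$. So $\mathrm{val}^\lambda$ has the sign of $F_s(\lambda)$ at every vertex.

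In a product game, each player can move to his best cycle and stay on it, whatever the other does. So $\mathrm{val}^\lambda=(\mu_1(\lambda)+\mu_2(\lambda))/2$ at every vertex.

In both cases Proposition 6 applies. ∎

### 3.2 Paths on a parabola

Fix $m\ge1$ and $q\ge2$, and let $[q]=\{0,\dots,q-1\}$. Put $B=mq$ and $\beta=60B$. For $0\le i\le m$, put
$$\theta_i=\beta^{m-i},\qquad a_i=2\cdot3^i,\qquad \Delta_i=a_i\theta_i^2 .$$
Note that $\Delta_{i-1}=1200B^2\Delta_i$. A word $d\in[q]^i$ has the value $X(d)=\sum_{j\le i}d_j\theta_j$. Distinct words of length $i$ have values that differ by at least $\theta_i$.

Call an integer $\gamma$ *$i$-admissible* if $|\gamma|\le6a_i\theta_i/\beta$. For each such $\gamma$ we define a layered graph $A_i(\gamma)$. The vertices of each layer are indexed by $b\in\{0,\dots,B\}$, and the edges between two consecutive layers form a *stage*. Each edge has a *cost*, which is a polynomial in $\lambda$ with integer coefficients.

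The graph $A_0(\gamma)$ has one stage, with edges $b\to b$ of cost $2\lambda^2-\gamma b\lambda$.

For $i\ge1$, let $g=a_i\theta_i$. The graph $A_i(\gamma)$ is the concatenation of five parts:

1. a copy of $A_{i-1}(\gamma-g)$;
2. a stage with edges $b\to b+r$ of cost $\frac12\Delta_ir^2+\gamma\theta_ibr$;
3. a copy of $A_{i-1}(2g)$;
4. a stage with edges $b\to b-r$ of cost $\frac12\Delta_ir^2$;
5. a copy of $A_{i-1}(-g)$.

In parts 2 and 4 there is an edge for each $r\in[q]$ such that the target index exists. This edge has *label* $r$, and its stage has *level* $i$. The three parameters in the recursion have absolute value at most $2g=6a_{i-1}\theta_{i-1}/\beta$, so they are $(i-1)$-admissible. The graph $A_i(\gamma)$ has $2\cdot3^i-1$ stages.

A *traversal* $\pi$ is a path from the first layer to the last, and $c_\pi(\lambda)$ is its total cost. The coefficient of $\lambda^2$ in $c_\pi$ is always $a_i$. A traversal is *regular with word* $d\in[q]^i$ if, for each $j$, all its edges of level $j$ have label $d_j$. It is *irregular* if there is no such word.

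**Lemma 8.** *Let $\gamma$ be $i$-admissible, let $\pi$ be a traversal of $A_i(\gamma)$ that starts at index $b$, and let $\lambda\in\mathbb R$.*

1. *If $\pi$ is regular with word $d$, then it ends at index $b$, and*
$$c_\pi(\lambda)=a_i(X(d)-\lambda)^2+\gamma b\,(X(d)-\lambda).$$
2. *If $\pi$ is irregular, then $c_\pi(\lambda)\ge\Delta_i/16$.*

*Proof.* For a $j$-admissible $\gamma'$, an index $b'$ and a real $e$, the inequality of arithmetic and geometric means gives
$$|\gamma'b'e|\le\frac{a_j}4e^2+\frac{(\gamma'B)^2}{a_j}\le\frac{a_j}4e^2+\frac{\Delta_j}{100}.\tag{2}$$

We argue by induction on $i$. For $i=0$, every traversal is regular with the empty word, and the claim holds by definition.

Let $i\ge1$. Let $\pi_1,\pi_2,\pi_3$ be the portions of $\pi$ in the three copies, and let $r,r'$ be its labels in parts 2 and 4. The edge in part 4 has nonnegative cost. The edge in part 2 has cost at least
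$$-|\gamma|\theta_iBq\ \ge\ -\Delta_iq/10\ \ge\ -\Delta_{i-1}/100 .$$
By induction and (2), a portion that is regular with word $d'$ has cost at least
$$\tfrac34a_{i-1}(X(d')-\lambda)^2-\Delta_{i-1}/100.\tag{3}$$
In particular, every portion, regular or not, has cost at least $-\Delta_{i-1}/100$.

*Case 1: some portion is irregular.* Then $\pi$ is irregular, and
$$c_\pi(\lambda)\ge\big(\tfrac1{16}-\tfrac3{100}\big)\Delta_{i-1}\ge\Delta_i .$$

*Case 2: all portions are regular, and two of them have different words $d',d''$.* Again $\pi$ is irregular. We have $(X(d')-\lambda)^2+(X(d'')-\lambda)^2\ge\theta_{i-1}^2/2$, so (3) gives
$$c_\pi(\lambda)\ge\big(\tfrac38-\tfrac4{100}\big)\Delta_{i-1}\ge\Delta_i .$$

*Case 3: all portions are regular with the same word $d'$.* Each portion ends at the index where it starts. These indices are therefore $b$, $b+r$ and $b+r-r'$. Put $e=X(d')-\lambda$. By induction, the three portions together cost
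$$3a_{i-1}e^2+\big((\gamma-g)b+2g(b+r)-g(b+r-r')\big)e\;=\;a_ie^2+\gamma be+g(r+r')e .$$
Add the two edges of level $i$, and put $f=e+r\theta_i$ and $f'=e+r'\theta_i$. This gives
$$c_\pi(\lambda)=\tfrac{a_i}2\,(f^2+f'^2)+\gamma bf .$$
If $r=r'$, then $\pi$ is regular with word $d=d'r$ and ends at index $b$. Moreover $f=f'=X(d)-\lambda$, which is the first claim.

If $r\ne r'$, then $\pi$ is irregular and $|f-f'|\ge\theta_i$. By (2),
$$c_\pi(\lambda)\ge\tfrac{a_i}4(f^2+f'^2)-\tfrac{\Delta_i}{100}\ge\big(\tfrac18-\tfrac1{100}\big)\Delta_i\ge\tfrac{\Delta_i}{16}.\qquad∎$$

Let $\Pi$ be the set of traversals of $A_m(0)$ that start and end at index $0$. Let $H$ be the subgraph that they form. It has one source and one sink.

Each word $d\in[q]^m$ has a unique regular traversal $\pi_d\in\Pi$, because the indices that it needs stay between $0$ and $\sum_jd_j\le B$. Since $X(d)$ is an integer, Lemma 8 yields
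$$c_{\pi_d}(X(d))=0,\qquad c_\pi(X(d))\ge1\quad\text{for all }\pi\in\Pi\setminus\{\pi_d\}.\tag{4}$$

In every edge cost, the coefficient of $\lambda$ is at most $\beta^m/5$ in absolute value, and the constant term is at most $\Delta_1q^2$. Both bounds are at most $\beta^{2m}/2$.

### 3.3 From box covers to games

A *box* is a nonempty proper subset of $[q]^m$ of the form $Q=Q_1\times\dots\times Q_m$. A *cover instance* consists of $m$, $q$ and a list of $p\ge1$ boxes. It is *positive* if the boxes cover $[q]^m$.

**Proposition 9.** *From a cover instance one can construct a relay game and a product game, both with $W\le(60mq)^{2m}$, in time polynomial in $3^mq+p$. In each game, all four answers are Yes if the instance is positive, and all four are No otherwise.*

*Proof.* Call $\pi\in\Pi$ *available* if it is irregular, or if it is regular and its word lies in one of the boxes. We let $\mathcal P_2$ choose any traversal in $\Pi$, and let $\mathcal P_1$ answer with any available one.

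To represent the available traversals, form the following subgraphs of $H$.

- For each box $Q$, keep in the stages of level $i$ only the edges with a label in $Q_i$, for every $i$.
- For each two stages of the same level and each two labels $r\ne r'$, keep only label $r$ in the first stage and only label $r'$ in the second.

Restrict each subgraph to its source-to-sink paths, and discard it if it has none. At least one and at most $p+(2\cdot3^mq)^2$ subgraphs remain. A traversal is available exactly when it lies in one of them.

*The relay game.* Player $\mathcal P_2$ owns a copy of $H$, whose source is the initial vertex $s$. Player $\mathcal P_1$ owns disjoint copies of the remaining subgraphs, and two further vertices $z$ and $t$. We add an edge of weight $(0,1)$ from the sink of $\mathcal P_2$'s copy to $z$. We also add edges of weight $(0,0)$ from $z$ to the source of each of $\mathcal P_1$'s copies, from each of their sinks to $t$, and from $t$ to $s$.

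An edge of cost $\alpha_2\lambda^2+\alpha_1\lambda+\alpha_0$ receives the weight $(2\alpha_1,2\alpha_0)$ in the copy of $\mathcal P_2$, and the opposite weight in the copies of $\mathcal P_1$.

This is a round game with two crossing edges, and its size and weights are as claimed. All traversals have the same coefficient of $\lambda^2$, so
$$F_s(\lambda)=1+2\min_{\pi\in\Pi}c_\pi(\lambda)-2\min_{\pi\text{ available}}c_\pi(\lambda).$$
If the boxes cover $[q]^m$, every traversal is available and $F_s$ is constantly $1$. If some word $d$ is uncovered, then $\pi_d$ is not available, and (4) gives $F_s(X(d))\le-1$. Corollary 7 gives the four answers.

*The product game.* Let $H_1$ be the part of the relay game owned by $\mathcal P_1$, with an extra edge $(t,z)$ of weight $(0,0)$. Let $H_2$ be the part owned by $\mathcal P_2$, with an extra path from its sink to its source. This path has three edges and total weight $(0,1)$.

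Both graphs are strongly connected, and all their simple cycles have length $L=2\cdot3^m+2$. Hence $\mu_1(\lambda)+\mu_2(\lambda)=F_s(\lambda)/L$, and Corollary 7 applies again. ∎

The construction also shows, without any complexity assumption, that the two cycles of Theorem 1 have no small analogue in relay games.

**Example 10.** Take $q=3^m$, and give $\mathcal P_1$ one full copy of $H$. Then $n=2^{O(m)}$ and $F_s=1$, so he wins. Suppose that $\mathcal P_2$ repeats $\pi_d$ and $\mathcal P_1$ never answers with $\pi_d$. By (4), every round has $w^{X(d)}$-weight at most $-1$, so $\mathcal P_1$ loses by (1). Every winning strategy therefore uses at least $q^m=n^{\Omega(\log n)}$ different paths from $z$ to $t$.

### 3.4 Proof of Theorem 5

Let $\varphi$ be a 3-CNF formula with at most $N$ variables and at most $N$ clauses. We may assume that it has a clause, and that no clause is empty or tautological.

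Given $1\le m\le N$, add dummy variables and split the variables into $m$ blocks of size $\lceil N/m\rceil$. Assignments become words in $[q]^m$, where
$$q=2^{\lceil N/m\rceil}\qquad\text{and}\qquad q^m\le4^N.\tag{5}$$
The assignments that falsify a given clause form a box. These $p\le N$ boxes cover $[q]^m$ exactly when $\varphi$ is unsatisfiable.

Take $m=\lceil\sqrt N\rceil$. In time $2^{O(\sqrt N)}$, Proposition 9 produces games with
$$n=2^{O(\sqrt N)}\qquad\text{and}\qquad W=2^{O(N)}.\tag{6}$$
An algorithm with running time $n^{o(\log n)}W^{o(1)}$ would then decide $\varphi$ in time $2^{o(N)}$. This proves the first item.

For the second item, consider a graph with vertex set $[q]$. For each vertex $x$, let $U_x$ be the set of vertices that do not dominate $x$. The graph has a dominating set of size at most $m$ exactly when the sets $U_x^m$ fail to cover $[q]^m$. Those that are nonempty are boxes, since $x\notin U_x$. If all are empty, the instance is trivial.

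By Proposition 9, a polynomial algorithm for the games would solve Dominating Set in time $(3^mq)^{O(1)}$. This problem is W[2]-complete with parameter $m$ [7].

Finally, every tournament has a dominating set of size at most $\log q+1$. For tournaments we may therefore assume $m\le\log q+1$, and the reduction takes polynomial time. Dominating Set in tournaments is LOGSNP-complete [16]. ∎

## 4 General setting

We now show that the bound of Theorem 5 is tight, and extend it to larger alternation.

**Theorem 11.** *Each of the four problems can be solved*

1. *in time $n^{O(k+\log n)}\cdot(\log W)^{O(1)}$ on games of alternation $k$;*
2. *in time $n^{O(\log n)}\cdot(\log W)^{O(1)}$ on relay games and on product games;*
3. *in time $(nW)^{O(1)}$ on all games.*

By the second item, co-NP-hardness of relay games or of product games would give a quasi-polynomial algorithm for SAT. Together with Theorem 5, this shows that under ETH they are neither in P nor co-NP-hard.

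**Theorem 12.** *Let $\epsilon>0$. Let $\kappa:\mathbb N\to\mathbb N$ be computable in time polynomial in $n$, with*
$$2\le\kappa(n)\le\kappa(n+1)\le2\kappa(n)\qquad\text{and}\qquad\kappa(n)=O(n^{1-\epsilon}).$$
*Under ETH, none of the four problems can be solved in time $n^{o(\kappa(n)+\log n)}\cdot W^{o(1)}$ on games with $n$ vertices and alternation at most $\kappa(n)$.*

### 4.1 Computing the set $\mathrm{Bad}(G)$

Let $u\in V_i$, $v\in V$ and $1\le\ell\le n$. Consider the paths of length $\ell$ from $u$ to $v$ whose vertices, except possibly the last, lie in $V_i$. Let $D_\ell(u,v)$ be their largest $w^\lambda$-weight if $i=1$, and their smallest if $i=2$. This is a function of $\lambda$, and it is undefined if there is no such path. The next lemma is Gusfield's doubling argument [10].

**Lemma 13.** *In time $n^{O(\log n)}(\log W)^{O(1)}$, one can divide $[0,\infty)$ into $n^{O(\log n)}$ intervals on each of which all the functions $D_\ell(u,v)$ are affine, and compute these affine functions.*

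*Proof.* The functions $D_1(u,v)$ are affine. For $\ell\ge2$ and $u\in V_i$,
$$D_\ell(u,v)=\operatorname{opt}_{z\in V_i}\big(D_{\lceil\ell/2\rceil}(u,z)+D_{\lfloor\ell/2\rfloor}(z,v)\big).$$
Consider an interval on which all the functions with $\ell\le2^j$ are affine. On it, each of the at most $n^3$ functions with $\ell\le2^{j+1}$ is an envelope of at most $n$ lines. Cutting at all their breakpoints gives at most $n^4$ subintervals.

After $\lceil\log n\rceil$ steps there are at most $n^{4\lceil\log n\rceil}$ intervals. All the lines have integer coefficients of absolute value at most $nW$, so all numbers have $O(\log(nW))$ bits. ∎

For a fixed $\lambda$ we use a variant of the first-cycle game of [8], in which a whole turn counts as one move. The *turn game* starts at a vertex $u_0$. At the current vertex $u_j\in V_i$, player $\mathcal P_i$ has two kinds of moves.

- He may *hand over*. He chooses $\ell$ and $u_{j+1}\notin V_i$ such that $D_\ell(u_j,u_{j+1})$ is defined, and this number is the *score* of the move. If $u_{j+1}=u_h$ for some $h\le j$, the game ends. The outcome is then the sum of the scores from $u_h$ to $u_{j+1}$.
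- He may *stop*. He chooses $\ell$ and a vertex $z\in V_i$, reachable from $u_j$ inside $V_i$, such that $D_\ell(z,z)$ is defined. The game ends with outcome $D_\ell(z,z)$.

Player $\mathcal P_1$ wins if the outcome is $\sim0$. Some move is always possible, since $G$ has no sinks. Each position has at most $n^2$ moves. If $G$ has alternation $k$, the game ends within $k+1$ moves.

**Lemma 14.** *Player $\mathcal P_1$ wins the turn game from $u_0$ if and only if $\mathrm{val}^\lambda(u_0)\sim0$.*

*Proof.* Let $i=1$ if $\mathrm{val}^\lambda(u_0)\sim0$, and $i=2$ otherwise. It suffices to show that $\mathcal P_i$ wins the turn game. Take $\sigma_i$ from Theorem 2. Every cycle of $G(\sigma_i)$ reachable from $u_0$ has a $w^\lambda$-weight that would be a winning outcome for $\mathcal P_i$.

At a vertex of his own, $\mathcal P_i$ follows $\sigma_i$. If this leaves $V_i$, it does so after some $\ell\le n$ steps, and he hands over with this length and endpoint. Otherwise it enters a simple cycle inside $V_i$, and he stops with the length and a vertex of that cycle. In both cases, the corresponding value of $D_\ell$ is at least as good for him as the weight of the actual path or cycle.

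Each move of his opponent is realized by a path with exactly the announced weight, or by a path leading to a cycle with that weight. The whole play of the turn game is thus realized by a path of $G(\sigma_i)$ from $u_0$. The outcome is at least as good for $\mathcal P_i$ as the weight of a cycle on this path, so he wins. ∎

**Proposition 15.** *If $G$ has alternation $k$, then $\mathrm{Bad}(G)$ can be computed in time $n^{O(k+\log n)}(\log W)^{O(1)}$. It can also be computed in time $(nW)^{O(1)}$.*

*Proof.* Over all starting vertices, the trees of the turn game have at most $n^{2k+3}$ leaves. Their shape does not depend on $\lambda$. On each interval of Lemma 13, the outcome at each leaf is affine in $\lambda$.

Mark the endpoints of the intervals and, within each interval, the zeros of the nonconstant outcomes. Between consecutive marks, and after the last one, no outcome changes sign, so the winners do not change. It therefore suffices to test the marks, the midpoints between consecutive marks, and one point after the last mark.

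These are $n^{O(k+\log n)}$ rationals of $O(\log(nW))$ bits. For each of them, we solve the turn game by backward induction and apply Lemma 14.

For the second bound, Theorem 2 shows that the signs of $\mathrm{val}^\lambda$ depend only on the signs of $w^\lambda(C)$ for simple cycles $C$. We may therefore take as marks all nonnegative fractions with numerator and denominator at most $nW$. After clearing denominators, each test is a mean-payoff game with weights bounded by $(nW)^{O(1)}$. The algorithm of [19] solves it in time $(nW)^{O(1)}$. ∎

### 4.2 Games with many alternations

With an alternation proportional to $m$, the factor $3^m$ in Proposition 9 can be avoided.

**Proposition 16.** *From a cover instance one can construct, in time polynomial in $mq+p$, a round game with $O(mq+p)$ vertices, alternation at most $4m+5$ and $W\le2(4q)^m$. All four answers are Yes if the instance is positive, and all four are No otherwise.*

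*Proof.* Put $\tau_j=8(4q)^{m-j}$. For $1\le j\le m$ and $r\in[q]$, define functions of $\lambda$ by
$$R_0=\lambda,\qquad T_{j,r}=|R_{j-1}-r\tau_j|,\qquad R_j=\min_{r\in[q]}T_{j,r}.$$
Besides $t\in V_2$ and its edge to $s$, the game has the following vertices. Edges with no stated weight have weight $(0,0)$.

- Vertices $x_0,\bar x_0\in V_1$, with edges to $t$ of weights $(1,0)$ and $(-1,0)$ respectively.
- Vertices $y_{j,r}\in V_1$ and $\bar y_{j,r}\in V_2$. Each has an edge of weight $(0,-r\tau_j)$ to $x_{j-1}$ and an edge of weight $(0,r\tau_j)$ to $\bar x_{j-1}$.
- For $j\ge1$, a vertex $x_j\in V_2$ with edges to all $y_{j,r}$, and a vertex $\bar x_j\in V_1$ with edges to all $\bar y_{j,r}$.
- For each box $Q$, a vertex in $V_2$ with an edge of weight $(0,-3\tau_j/8)$ to $y_{j,r}$ whenever $r\notin Q_j$.
- The vertex $s\in V_1$, with edges to all the box vertices.

By induction on $j$, the functions $F$ at $y_{j,r}$, $\bar y_{j,r}$, $x_j$ and $\bar x_j$ are $T_{j,r}$, $-T_{j,r}$, $R_j$ and $-R_j$. Hence
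$$F_s(\lambda)=\max_Q\ \min_{(j,r):\,r\notin Q_j}\big(T_{j,r}(\lambda)-\tfrac38\tau_j\big).$$

Suppose that the boxes cover $[q]^m$, and fix $\lambda$. For each $j$, let $d_j$ be a value of $r$ that minimizes $T_{j,r}$. For $r\ne d_j$ we have
$$\tau_j\le T_{j,r}+T_{j,d_j}\le2T_{j,r}.$$
A box that contains $d$ therefore witnesses $F_s(\lambda)>0$.

Suppose instead that some word $d$ is uncovered, and take $\lambda=\sum_jd_j\tau_j$. Since $\sum_{i>j}d_i\tau_i<\tau_j/4$, induction on $j$ gives
$$R_j=T_{j,d_j}=\sum_{i>j}d_i\tau_i<\tau_j/4 .$$
Every box $Q$ has an index $j$ with $d_j\notin Q_j$, so $F_s(\lambda)<0$. In both cases Corollary 7 gives the four answers.

The edge $(t,s)$ is crossing, and a path that avoids it has at most $2m+2$ edges. A path that uses it at most once thus has at most $4m+5$ edges, which bounds the alternation. The bounds on the size and the weights follow from the construction. ∎

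### 4.3 Proofs of Theorems 11 and 12

*Proof of Theorem 11.* Compute $\mathrm{Bad}(G)$ by Proposition 15. If it is empty, $\mathcal P_1$ wins everywhere by Proposition 6. Otherwise, let $U$ be the set of vertices from which $\mathcal P_2$ can force a visit to $\mathrm{Bad}(G)$.

A winning strategy of $\mathcal P_1$ only visits vertices from which he wins, because the current energy level can serve as a new initial credit. By Proposition 6 it avoids $\mathrm{Bad}(G)$, and hence it avoids $U$. In particular he loses from $U$.

The set $V\setminus U$ induces a game structure that $\mathcal P_2$ cannot leave. Its vertices therefore have the same winner in this structure as in $G$. We repeat the procedure on it. There are at most $n$ iterations and the alternation never increases. This proves items 1 and 3, and item 2 for relay games.

For a product game, apply Lemma 13 to the disjoint union of $H_1$ and $H_2$, with $H_i$ owned by $\mathcal P_i$. On each resulting interval, $\mu_i$ is an envelope of the at most $n^2$ lines $D_\ell(z,z)/\ell$. We can thus compute the $n^{O(\log n)}$ affine pieces of $\mu_1+\mu_2$, and check the condition of Corollary 7 on each of them. ∎

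*Proof of Theorem 12.* Put $h(n)=(\kappa(n)+\log n)\log n$. Let $c$ be a constant such that the relay game in (6) has at most $2^{c\sqrt N}$ vertices, and fix an integer $K\ge\max(2c^2,24/\epsilon)$.

Let $\varphi$ be a formula as in Section 3.4, with $N$ large. Take the least $n$ with $h(n)\ge KN$. The assumptions on $\kappa$ give
$$h(n)\le3h(n-1)<3KN.$$
Hence $n=2^{O(\sqrt N)}$ and $\kappa(n)\le N$. We construct a game with at most $n$ vertices, alternation at most $\kappa(n)$ and $W=2^{O(N)}$, which $\mathcal P_1$ wins exactly when $\varphi$ is unsatisfiable.

If $\kappa(n)\le\log n$, then $2\log^2n\ge KN$, so $n\ge2^{c\sqrt N}$. The relay game in (6) has the required properties.

If $\kappa(n)>\log n$, then $2\kappa(n)\log n\ge KN$. Take $m=\lfloor\kappa(n)/5\rfloor$. For large $N$ we have $4m+5\le\kappa(n)$ and $m\ge\kappa(n)/6$. Thus $N/m\le(12/K)\log n$, and (5) gives $q\le2n^{\epsilon/2}$. The game of Proposition 16 has
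$$O(mq+N)=O\big(n^{1-\epsilon/2}+n^{1-\epsilon}\log n\big)$$
vertices, which is at most $n$ for large $N$. Its weights satisfy $W\le2(4q)^m\le2\cdot16^N$.

In both cases, add isolated vertices with self-loops until there are exactly $n$ vertices. The construction takes time $2^{O(\sqrt N)}$. An algorithm with running time $n^{o(\kappa(n)+\log n)}W^{o(1)}$ would then decide $\varphi$ in time $2^{o(h(n))+o(N)}=2^{o(N)}$, contradicting ETH. ∎
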